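\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Curvature-free second-order optimality conditions\\ on strictly convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a polyhedral convex set, second-order necessary optimality conditions need no curvature term. An and Yen proved such conditions for $C^2$-smooth objectives and, by means of the Fr\'echet second-order subdifferential, for $C^1$-smooth objectives. This paper asks how much of a polyhedron a convex set must retain if these conditions hold on it for every objective and at every local minimizer. The set need not even have a segment in its boundary: in every dimension, the strictly convex bodies on which the conditions hold are dense among all convex bodies. The answer changes if the conditions must also survive the addition of linear equality constraints. For a closed convex set with interior points in $\R^n$, this requirement is equivalent to the polyhedral formula for second-order tangent sets, and it forces the faces of dimension at least $n-2$ to be dense in the boundary. An example shows that $n-2$ is optimal.
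\end{abstract}

\section{Introduction}

At a local minimizer of a smooth function on a convex set, the Hessian can be negative in a critical direction, because the curvature of the set can compensate for it. General second-order necessary conditions therefore contain a curvature term; see \cite{BS,CW,Cominetti,Kawasaki} and \cite[Theorem~13.24]{RW}. For generalized polyhedral convex sets, An and Yen \cite{AY} established the formula $T_C^2(x,v)=T_{T_C(x)}(v)$ for second-order tangent sets, together with optimality conditions that have no such term. One of their conditions, which extends a theorem of Chieu, Lee and Yen \cite{CLY}, uses the Fr\'echet second-order subdifferential of a $C^1$-smooth objective. They asked when the strengthened $C^2$ conditions are valid, and showed that these can fail on an ellipse.

Beyond polyhedra, the standard assumption that removes the curvature term is polyhedricity in the sense of Mignot \cite{Mignot} and Haraux \cite{Haraux}; see \cite[Lemma~5.3]{CW}. It requires the feasible critical directions to be dense in each critical cone, so it excludes every strictly convex body of dimension at least two. Wachsmuth constructed polyhedric sets in $\R^3$ that are not polyhedra; see \cite[Example~4.24]{W1} and \cite[Section~5.2]{W2}. The set in \cite{W2} is the convex hull of two convergent sequences and their common limit, and the condition without curvature term fails on it once a linear equality is added.

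In convex geometry, it is known that most convex bodies in the sense of Baire are strictly convex and have zero curvature \emph{almost} everywhere \cite{Schneider15,Zamfirescu}. This is not enough for optimality conditions, because an objective can select any exceptional point, any normal at that point, and any critical direction. In the plane, a strictly convex curve can concentrate its curvature on a dense set of corners; the norm balls of McShane and Rivin \cite{MR} are a well-known instance. We claim no novelty for this planar mechanism. The difficulty begins in dimension three, where corners can form ridges and the ridges can meet.

The aim of this paper is to determine how far a closed convex set in $\R^n$ can be from a polyhedron while the results of \cite{AY} remain true on it. There are two main results. Theorem~\ref{thm:dense} gives, in every dimension and arbitrarily close to any convex body, a strictly convex body on which the $C^2$ and the $C^1$ conditions of \cite{AY} hold without change. Theorem~\ref{thm:rigid} shows that the formula $T_C^2(x,v)=T_{T_C(x)}(v)$, by contrast, forces a dense family of faces of dimension at least $n-2$. So the conditions and the formula, which are equivalent in the plane, differ in every higher dimension. To our knowledge, neither question has been considered before.

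Section~2 collects the definitions. Section~3 identifies the sets on which the conditions of \cite{AY} hold. The strictly convex bodies are constructed in Section~4, and Section~5 treats additional equality constraints.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\B$ for the closed unit ball. A \emph{convex body} is a compact convex set with nonempty interior. It is \emph{strictly convex} if its boundary contains no nondegenerate segment. Convex bodies are compared in the Hausdorff metric. A ball is \emph{rational} if its center and radius are rational. Throughout, $C\subset\R^n$ is a nonempty closed convex set, and $N_C(x)$ is its normal cone at $x$.

\subsection{Tangent sets}

\begin{definition} (See, e.g., \cite{AY,BS})
The \emph{tangent cone} $T_C(x)$ at $x\in C$ consists of the limits of $(x_k-x)/t_k$, where $x_k\in C$ and $t_k\downarrow0$. For $v\in T_C(x)$, the \emph{second-order tangent set} $T^2_C(x,v)$ consists of the vectors $w$ for which $C$ contains points of the form $x+t_kv+\frac12t_k^2w+o(t_k^2)$ with $t_k\downarrow0$.
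\end{definition}

Both sets are closed. If $v\in\inte T_C(x)$, then $x+tv\in C$ for all small $t>0$.

\subsection{Curvature-free sets}

\begin{definition}
The set $C$ is \emph{curvature-free at} $x\in C$ if, for all $p\in N_C(x)$ and $v\in T_C(x)$ with $\ip pv=0$, there are $x_k\in C$ and $t_k\downarrow0$ such that
\begin{equation}\label{cf}
\frac{x_k-x}{t_k}\to v\qquad\text{and}\qquad \frac{\ip p{x_k-x}}{t_k^2}\to0 .
\end{equation}
It is \emph{curvature-free} if this holds at each of its points.
\end{definition}

In the language of Christof and Wachsmuth \cite[Definition~3.1]{CW}, the directional curvature functional of $C$ vanishes identically. Condition \eqref{cf} is trivial when $p=0$ or $v=0$, and it is invariant under positive scaling of $p$ and $v$. If $C$ lies in a subspace, the property is the same relative to that subspace and relative to $\R^n$.

\subsection{The Fr\'echet second-order subdifferential}

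\begin{definition} (See \cite{Mordukhovich})
Let $f$ be $C^1$-smooth. The \emph{Fr\'echet second-order subdifferential} $\widehat\partial^2f(\bar x)(v)$ is the set of all $z\in\R^n$ with
\begin{equation}\label{frechet}
\limsup_{x\to\bar x}\frac{\ip z{x-\bar x}-\ip v{\nabla f(x)-\nabla f(\bar x)}}{|x-\bar x|+|\nabla f(x)-\nabla f(\bar x)|}\le0 .
\end{equation}
The gradient is \emph{calm} at $\bar x$ if $|\nabla f(x)-\nabla f(\bar x)|=O(|x-\bar x|)$.
\end{definition}

\section{Problems on curvature-free sets}

Let $\bar x$ be a local minimizer of the problem
\begin{equation*}
\min\{f(x)\mid x\in C\}.\tag{P}
\end{equation*}
A vector $v\in T_C(\bar x)$ is \emph{critical} if $\ip{\nabla f(\bar x)}v=0$. For polyhedral $C$, the following statements are proved in \cite[Sections~3 and~4]{AY}.
\begin{description}
\item[(c1)] If $f$ is $C^1$-smooth, $v$ is critical and $w\in T^2_C(\bar x,v)$, then $\ip{\nabla f(\bar x)}w\ge0$.
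\item[(c2)] If $f$ is $C^2$-smooth and $v$ is critical, then $\ip{\nabla^2f(\bar x)v}v\ge0$.
\item[(c3)] If $f$ is $C^1$-smooth, $\nabla f$ is calm at $\bar x$, and both $v$ and $-v$ are critical, then $\ip zv\ge0$ for all $z\in\widehat\partial^2f(\bar x)(v)$.
\end{description}
We first express their validity as a property of $C$. The fact that \eqref{cf} implies (c2) is a special case of \cite[Theorem~4.3]{CW}.

\begin{theorem}\label{thm:char}
Conditions {\rm(c1)--(c3)} hold for every $f$ and every local minimizer of {\rm(P)} if and only if $C$ is curvature-free.
\end{theorem}

\begin{proof}
Let $C$ be curvature-free and put $p=-\nabla f(\bar x)\in N_C(\bar x)$. Applying $\ip p{x-\bar x}\le0$ to the points $x=\bar x+t_kv+\frac12t_k^2w+o(t_k^2)$ of $C$ gives (c1).

Now assume that $\nabla f$ is calm at $\bar x$, that $-v$ is critical, and that $z\in\widehat\partial^2f(\bar x)(v)$. By calmness and \eqref{frechet} with $x=\bar x-tv$, we have $\frac d{dt}f(\bar x-tv)\le t\ip zv+o(t)$. Hence
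\[
f(\bar x-tv)-f(\bar x)\le\tfrac12t^2\ip zv+o(t^2).
\]
Take $x_k$ and $t_k$ as in \eqref{cf} for the direction $-v$. The mean value theorem and calmness give
\[
f(x_k)-f(\bar x-t_kv)=-\ip p{x_k-\bar x}+O(t_k)\,|x_k-\bar x+t_kv|=o(t_k^2).
\]
Since $f(x_k)\ge f(\bar x)$ for large $k$, we get $\ip zv\ge0$. This proves (c3). It also proves (c2), because $\nabla^2f(\bar x)v\in\widehat\partial^2f(\bar x)(v)$ for $C^2$-smooth $f$ and the Hessian form is even.

Conversely, suppose that \eqref{cf} cannot be satisfied for some $x,p,v$. We may take $x=0$ and $|v|=1$. Write $h=\sigma v+h'$ with $h'\perp v$. For every small $\varepsilon>0$, we have $-\ip ph\ge\varepsilon\sigma^2$ whenever $h\in C$, $0<\sigma<\varepsilon$ and $|h'|\le\varepsilon\sigma$. So $0$ is a local minimizer on $C$ of
\[
f(h)=-\ip ph-\varepsilon\max\{\sigma,0\}^2+\varepsilon^{-1}|h'|^2 ,
\]
a function with Lipschitz gradient. For $z=2\varepsilon v$ we have
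\[
\ip zh+\ip v{\nabla f(h)-\nabla f(0)}=2\varepsilon(\sigma-\max\{\sigma,0\})\le0 .
\]
Thus $z\in\widehat\partial^2f(0)(-v)$ and $\ip z{-v}<0$. If $-v\in T_C(0)$, this violates (c3). If $-v\notin T_C(0)$ and $\varepsilon$ is small, then $C$ has no point with $-\varepsilon<\sigma<0$ and $|h'|\le\varepsilon|\sigma|$. In this case $0$ remains a local minimizer when $\max\{\sigma,0\}^2$ is replaced by $\sigma^2$, and (c2) is violated.
\end{proof}

\begin{remark}\label{rem:corner}
Let $C$ be a curvature-free body and $n\ge2$. Applying (c2) to $f(x)=-|x|^2$ shows that there is no nonzero critical direction at a point of $C$ farthest from the origin. So $\partial C$ is not smooth. Since most convex bodies are smooth, the curvature-free ones form a meager set.
\end{remark}

\section{Problems on strictly convex sets}

By Remark~\ref{rem:corner}, a curvature-free body has corners, as a polytope does. This suggests the next question.

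\medskip\noindent
{\sc Question 1:} \emph{If {\rm(c1)--(c3)} hold on a convex body for all objectives, must its boundary contain a facet, or at least a segment?}

\begin{theorem}\label{thm:dense}
For every $n\ge1$, the strictly convex curvature-free bodies are dense in the space of convex bodies in $\R^n$. In particular, there are strictly convex bodies in $\R^n$ on which {\rm(c1)--(c3)} hold for every objective and at every local minimizer.
\end{theorem}

The proof is by induction on $n$. For $n=1$, every body has both properties. For the rest of this section, let $n\ge2$ and assume the theorem in dimension $n-1$.

We will enlarge a given body infinitely often by taking convex hulls with small sets. Among these sets are $(n-1)$-dimensional bodies supplied by the induction hypothesis, which appear as ridges on the boundary. Points on a ridge inherit \eqref{cf} from the ridge. At every other point, the ridges produce nearly straight pieces of the boundary in a dense set of directions. Three lemmas are needed.

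\subsection{Auxiliary results}

Let $\mathcal K$ be the space of convex bodies $K\subset\R^n$ with $0\in\inte K$, and let $\gamma_K$ be the gauge of $K$. Convergence in $\mathcal K$ is locally uniform convergence of the gauges. Fix a dense sequence $(\theta_j)_{j\ge1}$ in the unit sphere. Let $W_j(K)$ be the set of all $x\in\R^n$ for which there are $t\in(0,1/j)$ and $u\in\R^n$ with $|u-\theta_j|<1/j$ such that
\[
\gamma_K(x+tu)+\gamma_K(x-tu)-2\gamma_K(x)<t^2/j .
\]
The set $\{(K,x)\mid x\in W_j(K)\}$ is open in $\mathcal K\times\R^n$. Moreover, $W_j(K)$ contains $\R\theta_j\setminus\{0\}$.

\begin{lemma}\label{lem:W}
If $C\in\mathcal K$ and $x\in\partial C\cap\bigcap_jW_j(C)$, then $C$ is curvature-free at $x$.
\end{lemma}

\begin{proof}
Normalize $p\in N_C(x)\setminus\{0\}$ by $\ip px=1$, so that $\ip p\cdot\le\gamma_C$. Let $v\perp p$ be a unit vector. Along a subsequence of indices with $\theta_j\to v$, we obtain $t_j\to0$ and $u_j\to v$ such that
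\[
\gamma_C(x+t_ju_j)=\ip p{x+t_ju_j}+o(t_j^2)=1+o(t_j).
\]
The points $(x+t_ju_j)/\gamma_C(x+t_ju_j)$ of $C$ satisfy \eqref{cf}.
\end{proof}

The next definition describes a piece of a ridge.

\begin{definition}
A \emph{$j$-patch} of $K\in\mathcal K$ is a triple $(A,\ell,F)$, where $\ell\ne0$ is a linear functional, $A$ is a strictly convex curvature-free body in the hyperplane $\ker\ell$, and $F\subset A$ is compact, with the following property. There is a compact convex set $B$, called a \emph{base}, such that $K=\conv(A\cup B)$ and
\begin{equation}\label{patch}
|\ell(b)|>|b-x|\qquad\text{and}\qquad\dist(\theta_j,\spn\{x,b\})<1/j
\end{equation}
whenever $x\in F$, $b\in B$ and $[x,b]\subset\partial K$. The case $b=x$ is included.
\end{definition}

The inequalities \eqref{patch} define an open set of pairs $(x,b)$. We write $F^\circ$ for the interior of $F$ relative to $A$, and we put
\[
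\Gamma(K,F)=\{(x,w)\mid x\in F,\ |w|=1,\ [x,x+tw]\subset\partial K\text{ for some }t>0\}.
\]
Pairs are measured in the norm $|x|+|w|$. A finite, possibly empty, family of $j$-patches \emph{$j$-covers} a compact set $L$ in $K$ if $L\cap\partial K$ is contained in the union of $W_j(K)$ and the sets $F^\circ$ of the family.

We say that a sequence $K^m\to K$ \emph{avoids} $F$ if $K^m=\conv(K\cup Y^m)$, where the sets $Y^m$ are compact, possibly empty, and stay outside a fixed neighborhood of $F$.

\begin{lemma}\label{lem:persist}
Let $(A,\ell,F)$ be a $j$-patch of $K$ with base $B$, and let $K^m\to K$ avoid $F$.
\begin{itemize}
\item[\rm(i)] Each $x\in F\cap\partial K$ is an extreme point of $K$ and lies outside $B$. Each nondegenerate segment $[x,y]\subset\partial K$ with $x\in F$ is contained in a segment $[x,b]\subset\partial K$ with $b\in B$.
\item[\rm(ii)] There is $\rho>0$ such that, for every $\eta>0$ and all large $m$, the following holds: $(A,\ell,F)$ is a $j$-patch of $K^m$, and every $(x,w)\in\Gamma(K^m,F)$ lies within $\eta$ of $\Gamma(K,F)$ and satisfies $x+\rho w\in K^m$.
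\item[\rm(iii)] If $x^m\in\partial K^m$ and $x^m\to x\in F^\circ$, then $x^m\in F^\circ\cup W_j(K^m)$ for all large $m$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first inequality in \eqref{patch} fails for $b=x$, so $x\notin B$. Let $H$ be a supporting hyperplane of $K$ that contains $[x,y]$. Since $0\notin H$ and $A$ is strictly convex in $\ker\ell$, we have $A\cap H=\{x\}$. Hence $K\cap H=\conv(\{x\}\cup(B\cap H))$, which gives the claim about segments. If $x$ were not extreme, we could apply that claim in two opposite directions and obtain $x\in B$.

(ii) Choose $r>0$ such that all points of all $Y^m$ have distance at least $r$ from $F$. Put $L=\{y\in K\mid\dist(y,F)\ge r\}$. Then $\conv(B\cup L)$ is also a base. Indeed, it contains no $x\in F\cap\partial K$, because such a point is extreme and lies outside $B\cup L$. Moreover, \eqref{patch} passes from $b$ to every point of $(x,b]$, so (i) applies. We may therefore assume that $L\subset B$.

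Then $B^m=\conv(B\cup Y^m)$ converges to $B$, and $K^m=\conv(A\cup B^m)$. Consider pairs $(x^m,b^m)\in F\times B^m$ with $[x^m,b^m]\subset\partial K^m$. All their cluster points lie in the compact set $\{(x,b)\in F\times B\mid[x,b]\subset\partial K\}$. On this set, \eqref{patch} holds and $|b-x|$ has a positive lower bound. Hence $B^m$ is a base for large $m$, and the other assertions follow from (i) applied to $K^m$.

(iii) Write $x^m=(1-\lambda^m)a^m+\lambda^mb^m$ with $a^m\in A$, $b^m\in B^m$ and $\lambda^m\in[0,1]$. It suffices to consider subsequences along which these converge to $a$, $b$ and $\lambda$. Since $x\in\partial K$ is extreme and $x\notin B$, we have $\lambda=0$ and $a=x$.

If $\lambda^m=0$ and $m$ is large, then $x^m\in F^\circ$. If $\lambda^m>0$ along a subsequence, then $[a^m,b^m]\subset\partial K^m$, and so $[x,b]\subset\partial K$. By \eqref{patch}, the plane $\spn\{a^m,b^m\}$ eventually has distance less than $1/j$ from $\theta_j$. On this plane, $\gamma_{K^m}$ is linear near $x^m$. Thus $x^m\in W_j(K^m)$.
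\end{proof}

\begin{remark}\label{rem:cover}
Consider a finite family of $j$-patches of $K$. By (iii) with $K^m=K$, the set $\partial K\setminus(W_j(K)\cup\bigcup F^\circ)$ is compact. Suppose that the family $j$-covers $L$ in $K$ and that $K^m\to K$ avoids all its sets $F$. Then the family $j$-covers $L$ in $K^m$ for large $m$. Indeed, a limit of uncovered points could lie neither in $W_j(K)$, by openness, nor in a set $F^\circ$, by (iii).
\end{remark}

We now create ridges. This is the only place where the induction hypothesis is invoked.

\begin{lemma}\label{lem:create}
Let $K\in\mathcal K$, $j\ge1$ and $r>0$. Let $Q\subset\partial K$ be nonempty and compact, and suppose that some linear functional $e$ is positive on $Q$ and vanishes at $\theta_j$. Then there are a compact neighborhood $V$ of $Q$ and bodies $K^m=\conv(K\cup Y^m)\to K$, with compact $Y^m\subset Q+r\B$, that have the following property. For each $m$, there is a finite family of $j$-patches of $K^m$ whose sets $F$ lie in $Q+r\B$, and which $j$-covers $V$ and each of these sets $F$ in $K^m$.
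\end{lemma}

\begin{proof}
Put $\theta=\theta_j$. On the hyperplane $\Pi=\{e=1\}$ use Euclidean coordinates $y=(t,\xi)\in\R\times\R^{n-2}$ in which $\theta$ is the direction $(1,0)$. For $e(x)>0$, put $\hat x=x/e(x)$.

For $\nu=1,\dots,5$, let $O_\nu\subset\Pi$ be the open $\nu\varepsilon$-neighborhood of $\{\hat x\mid x\in Q\}$. Here $\varepsilon$ is so small that $y/\gamma_K(y)\in Q+\frac r4\B$ for $y\in O_5$. Let $V\subset\{e>0\}$ be a compact neighborhood of $Q$ with $\hat x\in O_1$ for all $x\in V$.

Let $D$ be a body with $C^\infty$ boundary of positive curvature such that $K\subset\inte D$. Such bodies exist arbitrarily close to $K$; see \cite[Section~3.4]{Schneider}. We take $D$ so close to $K$ that
\begin{equation}\label{near}
x\in Q+\tfrac r2\B\quad\text{whenever }x\in D\setminus\inte K,\ e(x)>0\text{ and }\hat x\in O_5 .
\end{equation}
It suffices to construct, for each such $D$, one body $K'\subset D$ with the required properties.

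The restriction $g$ of $\gamma_D$ to $\Pi$ is smooth and has positive definite Hessian. Put $s=\partial g/\partial t$, so that $\partial s/\partial t>0$. Below, $\delta>0$ is sufficiently small. The constants $c>0$ and those in $O(\cdot)$ may depend on $D$, but not on $\delta$ or on the points and indices considered.

\smallskip\emph{Step 1: the ridges.}
Choose an integer $N$ and a coloring $\chi:\mathbb Z^{n-2}\to\{1,\dots,N\}$ in which distinct points at distance at most $7n$ have different colors. Let $y_i=(t_i,\xi_i)$ be the finitely many points of $O_4$ such that
\[
\xi_i\in\delta^4\mathbb Z^{n-2}\qquad\text{and}\qquad s(y_i)\in\delta^6\big(\chi(\delta^{-4}\xi_i)+N\mathbb Z\big).
\]
Put $M_i=\nabla^2g(y_i)$ and $X_i=(M_i\theta)^\perp\subset\R\times\R^{n-2}$. These subspaces are uniformly transversal to $\theta$. Define the discs
\[
Z_i=\{y\in y_i+X_i\mid|\xi-\xi_i|\le3n\delta^4\},\qquad Z_i'=\{y\in Z_i\mid|\xi-\xi_i|\le2n\delta^4\}.
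\]
Since $\nabla s(y_i)=M_i\theta$, we have $s=s(y_i)+O(\delta^8)$ on $Z_i$. For $i\ne k$, either $|\xi_i-\xi_k|>7n\delta^4$ or $|s(y_i)-s(y_k)|\ge\delta^6$. In both cases,
\begin{equation}\label{sep}
\dist(Z_i,Z_k)\ge c\delta^6 .
\end{equation}

On $Z_i$, put $g_i(y)=g(y)+\delta^3|\xi-\xi_i|^2$. The set
\[
A_i^0=\{0\}\cup\{y/\sigma\mid y\in Z_i,\ \sigma\ge g_i(y)\}\subset D
\]
is a convex body in the hyperplane $H_i=\spn Z_i$. Its relative interior contains the compact set $\{y/(g_i(y)+\delta^{14})\mid y\in Z_i'\}$. By the induction hypothesis, there is a strictly convex curvature-free body $A_i\subset A_i^0$ in $H_i$ that contains this compact set. Put
\[
Y=\bigcup_iA_i\setminus\inte K,\qquad K'=\conv(K\cup Y)\subset D,\qquad\gamma=\gamma_{K'} .
\]
By \eqref{near}, $Y\subset Q+\frac r2\B$. We claim that
\begin{equation}\label{upper}
\gamma\le g_i+\delta^{14}\ \text{ on }Z_i',\qquad g\le\gamma\le g+n\delta^{11}\ \text{ on }O_3 .
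\end{equation}
Only the last inequality needs a proof. Given $y=(t,\xi)\in O_3$, choose a point of $\delta^4\mathbb Z^{n-2}$ within $\frac12\sqrt n\,\delta^4$ of $\xi$. The discs $Z_i'$ centered over this point meet the line $y+\R\theta$ on both sides of $y$, at distance $O(\delta^6)$ from $y$. Convexity of $\gamma$ gives $\gamma(y)\le g(y)+O(\delta^{12})+\frac n4\delta^{11}+\delta^{14}$, which proves the claim.

\smallskip\emph{Step 2: the faces of $K'$.}
Let $z\in\partial K'$ with $e(z)>0$ and $\hat z\in O_2$. Let $p\le\gamma$ be a linear functional with $p(z)=1$. The set $J=\{y\in\Pi\mid p(y)=\gamma(y)\}$ is convex and contains $\hat z$. By \eqref{upper}, we have $-n\delta^{11}\le g-p\le0$ on $J\cap O_3$. Since $g$ is strongly convex on bounded sets, $J$ has diameter $O(\delta^{11/2})$. In particular $J$ is bounded, so the face $K'\cap\{p=1\}$ lies in $\{e>0\}$ and equals $\{y/p(y)\mid y\in J\}$.

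This face misses $K$, because $\gamma_K\ge g+c$ on $O_3$. It meets each $A_i$ in at most one point. Hence $J$ is a polytope whose vertices lie in distinct discs, and a vertex $y\in Z_i$ satisfies $y/p(y)\in A_i$. For such a vertex,
\[
g_i(y)\le p(y)\le g(y)+n\delta^{11},\qquad\text{and so}\qquad|\xi-\xi_i|\le\sqrt n\,\delta^4 .
\]

We use the following consequence of Taylor's formula. If $\phi$ has bounded Hessian and $\phi\ge\phi(y)-O(a^2)$ on the ball of radius $a$ about $y$, then $|\nabla\phi(y)|=O(a)$. By \eqref{upper}, this applies to $g-p$ on $\Pi$ with $a=\delta^{11/2}$, and to $g_i-p$ on $Z_i'$ with $a=\delta^7$. The gradient of $g_i-g$ on $Z_i$ is $O(\delta^7)$. We obtain
\begin{gather}
|\nabla(g-p)(y)|=O(\delta^{11/2}),\qquad\ip{\nabla(g-p)(y)}w=O(\delta^7)|w|\quad(w\in X_i),\label{grad}\\
(\gamma-p)(y+w)=O(\delta^{14})\qquad(w\in X_i,\ |w|=O(\delta^7)).\label{side}
\end{gather}

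Let $\tilde y\in Z_k$ be another vertex, and write $\tilde y-y=\alpha\theta+w$ with $w\in X_i$. The angle between $X_i$ and $X_k$ is $O(\delta^4)$. Thus \eqref{grad}, applied at $y$ and at $\tilde y$, gives
\[
\ip{\nabla g(\tilde y)-\nabla g(y)}w=O(\delta^7)|w|.
\]
On the other hand, $\nabla g(\tilde y)-\nabla g(y)=M_i(\tilde y-y)+O(\delta^{4}\delta^{11/2})$ and $\ip{M_i\theta}w=0$. Hence $\ip{M_iw}w=O(\delta^7)|w|$, that is, $|w|=O(\delta^7)$. Together with \eqref{sep}, this yields
\begin{equation}\label{steep}
\tilde y-y=\alpha(\theta+\omega),\qquad|\alpha|\ge c\delta^6,\quad\omega\in X_i,\quad|\omega|=O(\delta).
\end{equation}

\smallskip\emph{Step 3: the points outside $W_j(K')$.}
Assume in addition that $z\notin W_j(K')$. Then $y=\hat z$ is a vertex of $J$. Otherwise, it would lie in the relative interior of a face of $J$ with at least two vertices. By \eqref{steep}, $\gamma$ would then be affine near $y$ in a direction $\theta+O(\delta)$, and homogeneity would give $z\in W_j(K')$. So $z$ is an extreme point of $K'$, it lies in exactly one set $A_i$, and $z\notin K$.

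Next, the numbers $\alpha$ in \eqref{steep} have the same sign for all the other vertices. Suppose instead that $J$ has vertices $y+\alpha_+(\theta+\omega_+)$ and $y-\alpha_-(\theta+\omega_-)$ with $\alpha_\pm\ge c\delta^6$. Put $a=c\delta^6/2$ and $h=a(\theta+\omega_+)$. Then $y+h\in J$, and $y-h$ is the midpoint of
\[
y-2a(\theta+\omega_-)\in J\qquad\text{and}\qquad y+2a(\omega_--\omega_+).
\]
By \eqref{side} and convexity,
\[
\gamma(y+h)+\gamma(y-h)-2\gamma(y)=(\gamma-p)(y-h)=O(\delta^{14})=O(\delta^2)a^2 .
\]
The number $\gamma(y)$ is bounded above and away from zero. Dividing by it gives $z\in W_j(K')$, a contradiction.

Put $B=\conv(K\cup\bigcup_{k\ne i}A_k)$. Then $K'=\conv(A_i\cup B)$, and $z\notin B$ because $z$ is extreme. Let $b\in B$ and $[z,b]\subset\partial K'$, and choose $p$ equal to $1$ on this segment. By the sign property,
\[
\hat b-\hat z=\alpha(\theta+\omega)\quad\text{with }\alpha\ne0,\ \omega\in X_i\text{ and }|\omega|=O(\delta).
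\]
Hence $b\notin H_i$ and $\dist(\theta,\spn\{z,b\})<1/j$. These points $b$ form a compact set. So \eqref{patch} holds at $x=z$ for a functional $\ell$ with kernel $H_i$ and sufficiently large norm. By compactness, it also holds at all $x\in A_i$ near $z$. Thus $z\in F^\circ$ for a $j$-patch $(A_i,\ell,F)$ of $K'$ with $F\subset Q+r\B$.

\smallskip\emph{Step 4: the family.}
If $Z_i$ meets $O_1$, then $Z_i\subset O_2$. For each such $i$, cover the compact set $(A_i\cap\partial K')\setminus W_j(K')$ by finitely many of the sets $F^\circ$ from Step~3. The resulting family $j$-covers each of these sets $A_i$, and hence each of its own sets $F$. By Step~3, it also $j$-covers $V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dense}}

After a translation, the body to be approximated is some $K_1\in\mathcal K$. We construct an increasing sequence $(K_k)$ in $\mathcal K$ whose limit $C$ has the required properties.

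\smallskip\emph{Step 1: the requirements.}
For closed rational balls $L$ and integers $j,\nu\ge1$, the sets
\begin{align*}
\mathcal O(L,j)&=\{K\in\mathcal K\mid L\cap\partial K\subset W_j(K)\},\\
\mathcal O(\nu)&=\{K\in\mathcal K\mid\partial K\text{ contains no segment of length }1/\nu\}
\end{align*}
are open. Enumerate them. With $K_k$, we choose a closed Hausdorff ball $\mathcal U_k\subset\mathcal K$ centered at $K_k$, of positive radius at most $2^{-k}$. It is contained in $\mathcal U_{k-1}$ if $k>1$, and in each of the first $k$ open sets that contains $K_k$. The ball $\mathcal U_1$ may be as small as we like. We always take $K_{k+1}$ in the interior of $\mathcal U_k$. Then $C=\lim K_k$ lies in every $\mathcal U_k$, and
\begin{equation}\label{limit}
\text{each of these open sets that contains infinitely many $K_k$ contains $C$.}
\end{equation}

Along the way we \emph{register} patches, each with its index $j$. We also register statements of the form ``this finite family of registered patches $j$-covers this compact set''. Only finitely many items are registered at each stage, and each item must remain valid in all later bodies. With every $j$-patch $(A,\ell,F)$, we register that
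\begin{equation}\label{priority}
F\text{ is $j$-covered by registered patches, and $i$-covered by the empty family for all $i<j$.}
\end{equation}
Finally, we choose numbers $r_1=1$ and $0<r_{k+1}\le r_k/2$ such that, for every patch already registered for $K_k$,
\begin{equation}\label{rulings}
\text{each $(x,w)\in\Gamma(K_{k+1},F)$ lies within $2^{-k}r_{k+1}^2$ of $\Gamma(K_k,F)$, and $x+r_{k+1}w\in K_{k+1}$.}
\end{equation}

All old items stay valid, and \eqref{rulings} holds, if $K_{k+1}$ is a sufficiently late term of a sequence $K^m\to K_k$ that avoids the registered sets $F$. This follows from Lemma~\ref{lem:persist} and Remark~\ref{rem:cover}. Note that the number $\rho$ in that lemma does not depend on $\eta$, so $r_{k+1}$ can be chosen before $m$.

\smallskip\emph{Step 2: the construction.}
Make a list of tasks in which every integer $\nu$ and every pair $(L,j)$ occurs infinitely often. At stage $k$, we treat the $k$-th task. When there is nothing to add, we use the constant sequence $K^m=K_k$.

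\emph{Task $\nu$.} Let $Q$ be the compact set of midpoints of the segments of length $1/\nu$ in $\partial K_k$, and suppose that $Q\ne\emptyset$. By Lemma~\ref{lem:persist}(i), some neighborhood $Q+r\B$ misses all registered sets $F$. Take strictly convex bodies $D^m\supset K_k$ converging to $K_k$, and put
\[
K^m=\conv\big(K_k\cup(D^m\cap(Q+r\B))\big).
\]
Inside $Q+r\B$, the bodies $K^m$ and $D^m$ coincide. Midpoints of segments of length $1/\nu$ in $\partial K^m$ can accumulate only in $Q$. Hence $K^m\in\mathcal O(\nu)$ for large $m$.

\emph{Task $(L,j)$.} We carry out this task only if
\begin{equation}\label{eligible}
L\cap\R\theta_j=\emptyset,\qquad L\subset\bigcap_{i<j}W_i(K_k),\qquad\text{$L$ meets no registered $F$ of index $i<j$.}
\end{equation}
Let $Q$ be the set of points of $L\cap\partial K_k$ that lie neither in $W_j(K_k)$ nor in a registered set $F^\circ$ of index $j$. It is compact by Remark~\ref{rem:cover}. It misses every registered $F$: by \eqref{eligible} if the index is less than $j$, and by \eqref{priority} otherwise.

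Suppose that $Q\ne\emptyset$. Choose $r\le1/k$ so that $Q+r\B$ misses all registered sets $F$ and lies in $\bigcap_{i<j}W_i(K_k)$. Separating $L$ from $\R\theta_j$ gives a functional $e$ as in Lemma~\ref{lem:create}. Take $V$, $K^m$ and the new patches from that lemma. For large $m$, the new patches satisfy \eqref{priority}, and we register them. They $j$-cover $V$, and the old $j$-patches still $j$-cover $L\setminus\inte V$.

Whether or not $Q$ is empty, we register that the present $j$-patches $j$-cover $L$.

By \eqref{limit}, $C$ belongs to every $\mathcal O(\nu)$. So $C$ is strictly convex. It remains to show that $C$ is curvature-free at each $x\in\partial C$.

\smallskip\emph{Step 3: points that lie in no registered set $F$.}
By Lemma~\ref{lem:W}, it suffices to show that $x\in W_j(C)$ for all $j$. Suppose that $j$ is the first index for which this fails. Then $x\notin\R\theta_j$.

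By openness, there is a ball $L_0$ about $x$ that lies in $W_i(K_k)$ for all $i<j$ and all large $k$. A set $F$ of index $i<j$ created at such a stage $k$ lies within $1/k$ of the complement of $L_0$. Thus only finitely many registered sets $F$ of index less than $j$ meet the concentric ball of half the radius, and none of them contains $x$.

Consequently, some rational ball $L$ with $x\in\inte L$ satisfies \eqref{eligible} for all large $k$, and the task $(L,j)$ is eventually carried out. From then on, a fixed finite family $j$-covers $L$. Choose a rational ball $L'\subset L$ that contains $x$ and misses the sets $F$ of this family. Then $K_k\in\mathcal O(L',j)$ for all large $k$. By \eqref{limit}, $x\in W_j(C)$, a contradiction.

\smallskip\emph{Step 4: points of a registered patch.}
Let $x\in F\cap\partial C$ for a registered patch $(A,\ell,F)$, and let $B_k$ be a base of this patch in $K_k$, for large $k$. Note that $x\in\partial K_k$. Let $p\in N_C(x)\setminus\{0\}$ and $v\in T_C(x)$ satisfy $\ip pv=0$.

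Since $C$ is strictly convex and $x\notin B_k$, the functional $\ip p\cdot$ has a negative maximum on $B_k-x$. It is nonpositive on $T_A(x)$. Hence the cone $T_A(x)+\R_+(B_k-x)$ is closed, and so it equals $T_{K_k}(x)$.

Let $v_k$ be the projection of $v$ onto $T_{K_k}(x)$. These cones increase and their union is dense in $T_C(x)$, so $v_k\to v$. Since $v\notin\inte T_C(x)$, the vector $v_k$ lies on the boundary of $T_{K_k}(x)$. It is therefore orthogonal to some $p_k\in N_{K_k}(x)\setminus\{0\}$. Write
\[
v_k=u_k+\lambda_kw_k,\qquad u_k\in T_A(x),\quad\lambda_k\ge0,\quad w_k=\frac{b_k-x}{|b_k-x|},\quad b_k\in B_k .
\]
If $\lambda_k>0$, then $\ip{p_k}{w_k}=0$, so $[x,b_k]\subset\partial K_k$. In that case $(x,w_k)\in\Gamma(K_k,F)$, and \eqref{patch} gives $\lambda_k\le\lambda_k|\ell(w_k)|=|\ell(v_k)|$. Passing to a subsequence, we obtain $v=u+\lambda w$ with $u\in T_A(x)$ and $\lambda\ge0$. If $\lambda=0$, then \eqref{cf} holds because $A$ is curvature-free.

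Let $\lambda>0$. Then $(x,w)$ is a limit of elements of $\Gamma(K_l,F)$ with $l\to\infty$. Summing the estimates \eqref{rulings}, we find for every large $k$ a pair $(x',w')\in\Gamma(K_k,F)$ within $2^{2-k}r_{k+1}^2$ of $(x,w)$. For $r_{k+1}\le t\le r_k$, the point $x'+tw'$ lies in $C$ and is within $2^{2-k}t^2$ of $x+tw$. Hence
\begin{equation}\label{allscales}
\dist(x+tw,C)=o(t^2)\qquad\text{as }t\downarrow0 .
\end{equation}
In particular, $w\in T_C(x)$. Since $\ip pv=0$, it follows that $\ip pu=\ip pw=0$.

Take $a_k\in A$ and $t_k\downarrow0$ satisfying \eqref{cf} for the direction $u$. Because \eqref{allscales} holds at all small scales, there are points $z_k=x+t_k\lambda w+o(t_k^2)$ in $C$. The points $\frac12(a_k+z_k)\in C$ and the numbers $t_k/2$ satisfy \eqref{cf} for the direction $v$.

Thus $C$ is curvature-free. The last assertion of the theorem follows from Theorem~\ref{thm:char}. \qed

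\section{Problems with additional linear equalities}

A polyhedron remains a polyhedron when linear equalities are added, so (c1)--(c3) remain valid. For general convex sets, this stability is equivalent to the formula for second-order tangent sets in \cite[Section~2]{AY}. The equivalence of (i) and (ii) below follows from standard inclusions \cite{BS,Cominetti}; we include the short argument.

\begin{proposition}\label{prop:sections}
Let $n\ge2$ and $\inte C\ne\emptyset$. The following properties are equivalent.
\begin{itemize}
\item[\rm(i)] $T^2_C(x,v)=T_{T_C(x)}(v)$ for all $x\in C$ and $v\in T_C(x)$.
\item[\rm(ii)] $0\in T^2_C(x,v)$ for all $x\in C$ and $v\in T_C(x)$.
\item[\rm(iii)] $C\cap E$ is curvature-free for every affine subspace $E$ that meets $\inte C$.
\item[\rm(iv)] $C\cap E$ is curvature-free for every two-dimensional plane $E$ that meets $\inte C$.
\end{itemize}
\end{proposition}

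\begin{proof}
The implications (i)$\Rightarrow$(ii) and (iii)$\Rightarrow$(iv) are clear.

(ii)$\Rightarrow$(i). The inclusion $T_C^2(x,v)\subset T_{T_C(x)}(v)$ follows from $C-x\subset T_C(x)$. For the converse, let $x_k=x+t_kv+o(t_k^2)\in C$, $y\in C$ and $\alpha,\beta\ge0$. The convex combinations
\[
\big(1-\tfrac12\beta t_k-\tfrac12\alpha t_k^2\big)x_k+\tfrac12\beta t_kx+\tfrac12\alpha t_k^2y
\]
show that $\alpha(y-x)-\beta v\in T^2_C(x,v)$. These vectors are dense in $T_{T_C(x)}(v)$.

(ii)$\Rightarrow$(iii). Let $x\in C\cap E$ and $v\in T_{C\cap E}(x)$. Take $t_k\downarrow0$ with $d_k=\dist(x+t_kv,C)=o(t_k^2)$. Take $y\in E$ and $\rho>0$ with $y+\rho\B\subset C$. The points $(\rho(x+t_kv)+d_ky)/(\rho+d_k)$ lie in $C\cap E$ and equal $x+t_kv+o(t_k^2)$. This gives \eqref{cf}.

(iv)$\Rightarrow$(ii). We may assume that $v\ne0$ lies on the boundary of $T_C(x)$. Take $p\in N_C(x)\setminus\{0\}$ with $\ip pv=0$, and take $y\in\inte C$. Let $E$ be the plane through $x$, $x+v$ and $y$. Since $v+\varepsilon(y-x)\in\inte T_C(x)$ for $\varepsilon>0$, we have $v\in T_{C\cap E}(x)$. Write the points given by \eqref{cf} for $C\cap E$ as $x+s_kv+\sigma_k(y-x)$. Since $\ip p{y-x}<0$, we get $\sigma_k=o(t_k^2)$ and $s_k/t_k\to1$. Thus $0\in T^2_C(x,v)$.
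\end{proof}

\noindent
{\sc Question 2:} \emph{Can a strictly convex set have the properties in Proposition~\ref{prop:sections}?}

\medskip
For $n=2$ it can, by Theorem~\ref{thm:dense}. In higher dimensions it cannot, and much more is true.

\begin{theorem}\label{thm:rigid}
Let $n\ge3$ and $\inte C\ne\emptyset$. If $T^2_C(x,v)=T_{T_C(x)}(v)$ for all $x\in C$ and $v\in T_C(x)$, then every nonempty relatively open subset of $\partial C$ contains a convex set of dimension $n-2$.
\end{theorem}

The idea of the proof is that a point very close to a sequence of ever weaker ridges would see curvature at every scale. This is modeled on Khintchine's construction of singular vectors \cite{Khintchine}. Here the nested construction is replaced by an application of Baire's theorem.

\begin{proof}
Put $d=n-1$. Near a given boundary point, $C$ is the epigraph of a convex function $g$ with Lipschitz constant $\Lambda$ on an arbitrarily small open ball $U\subset\R^d$. Property (ii) of Proposition~\ref{prop:sections}, applied to the tangent vector $(v,g'(x;v))$, gives
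\begin{equation}\label{radial}
\liminf_{t\downarrow0}\frac{g(x+tv)-g(x)-tg'(x;v)}{t^2}=0\qquad(x\in U,\ v\in\R^d).
\end{equation}
We must show that $g$ is affine on a convex set of dimension $d-1$. We may assume that $g$ is not affine. Then there is a nonempty open set $\Theta$ of unit vectors such that, for each $v\in\Theta$, the function $g$ is non-affine on a nonempty open set of lines with direction $v$.

Put $D_v^+(x)=g'(x;v)$, $D_v^-(x)=-g'(x;-v)$ and $\kappa_v=D_v^+-D_v^-$. The functions $D_v^+$, $-D_v^-$ and $\kappa_v$ are upper semicontinuous. Moreover,
\[
\kappa_v(x)=\max\{\ip{q-p}v\mid p,q\in\partial g(x)\},\qquad|\kappa_v-\kappa_{v'}|\le2\Lambda|v-v'| .
\]
In Steps 1 and 2, we fix $v\in\Theta$, omit the subscript $v$, and write $x=(t,\xi)$ for $x=tv+\xi$ with $\xi\perp v$.

\smallskip\emph{Step 1: generic lines.}
We use the theorem of Anderson and Klee \cite{AK}; see also \cite[Section~2.2]{Schneider}. It states that the set $\Sigma=\{x\mid\dim\partial g(x)\ge2\}$ is covered by countably many compact sets of finite $(d-2)$-dimensional Hausdorff measure. So the projection of $\Sigma$ onto $v^\perp$ is meager.

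Call $\xi\in v^\perp$ \emph{generic} if it lies neither in this projection nor on the boundary of the projection of a compact set $\{x\in O\mid\kappa(x)\ge\eta\}$, where $O\subset U$ is a closed rational ball and $\eta$ is rational. The generic points form a residual set. If $x_0=(t_0,\xi_0)\in U$ and $\xi_0$ is generic, the definition provides a function $\tau$ near $\xi_0$, with $\tau(\xi_0)=t_0$, such that
\begin{equation}\label{stable}
\tau(\xi)\to t_0\quad\text{and}\quad\liminf\kappa(\tau(\xi),\xi)\ge\kappa(x_0)\qquad\text{as }\xi\to\xi_0 .
\end{equation}

Choose a generic $\xi_*$ such that $g(\cdot,\xi_*)$ is not affine. For small $\varepsilon>0$, the function $g(t,\xi_*)-\varepsilon t^2$ lies somewhere strictly below one of its chords. After subtraction of that chord, it has a local minimum at some $t_*$. By \eqref{radial}, $\kappa(t_*,\xi_*)>0$.

\smallskip\emph{Step 2: a ridge with a one-sided quadratic bound.}
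Choose an open cylinder $Z=(a,b)\times\Omega$ that contains $(t_*,\xi_*)$, has closure in $U$, and satisfies $b-t_*<\kappa(t_*,\xi_*)$. The function $\psi(t,\xi)=D^-(t,\xi)-t$ is lower semicontinuous. Let $G$ be the set of all $(t,\xi)\in Z$ such that $\xi$ is generic and
\[
\psi(t,\xi)<\psi(t',\xi)\qquad\text{for all }t'\in(t,b].
\]
It contains $(t_*,\xi_*)$.

If $x=(t,\xi)\in\overline G\cap Z$, semicontinuity gives $D^+(t',\xi)\ge D^-(x)+t'-t$ for all $t'\in(t,b]$. If $\kappa(x)$ were zero, integrating this inequality would contradict \eqref{radial}. So $\kappa>0$ on the Baire space $\overline G\cap Z$. The restriction of $\kappa$ to this space is semicontinuous, and hence has a point of continuity. It follows that there is $x_0=(t_0,\xi_0)\in G$ such that, with $\kappa_0=\kappa(x_0)>0$,
\begin{equation}\label{baire}
\kappa>\kappa_0/2\quad\text{at all points of $G$ near $x_0$.}
\end{equation}

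Choose a cylinder $Z_0=[t_0-\beta,t_0+\beta]\times\Omega_0\subset Z$, where $\Omega_0$ is an open ball about $\xi_0$. We take it so small that \eqref{baire} holds on it, and that the values of $D^\pm$ on it lie in an interval of length $1.2\kappa_0$. By \eqref{stable}, we can shrink $\Omega_0$ so that
\[
|\tau(\xi)-t_0|<\beta/2\quad\text{and}\quad\kappa(\tau(\xi),\xi)\ge0.9\kappa_0\qquad(\xi\in\Omega_0).
\]
Since the derivative is monotone along each line, $\kappa\le0.3\kappa_0$ at all points of $Z_0$ off the graph of $\tau$.

The function $\tau$ is Lipschitz. Indeed, let $x=(t,\xi)$ and $x'=(t',\xi')$ be points of its graph with $t'>t$. Then $D^+(x)-D^-(x')\ge0.6\kappa_0$. Monotonicity of $\partial g$, applied to subgradients that attain these two values, gives $0.6\kappa_0(t'-t)\le2\Lambda|\xi'-\xi|$.

As $\xi\to\xi_0$, the relation $D^-=D^+-\kappa$, property \eqref{stable} and the inclusion $x_0\in G$ give
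\[
\limsup\psi(\tau(\xi),\xi)\le\psi(x_0)<\min_{[t_0+\beta,\,b]}\psi(\cdot,\xi_0)\le\liminf\min_{[t_0+\beta,\,b]}\psi(\cdot,\xi).
\]
After shrinking $\Omega_0$ again, the largest minimizer $\bar t$ of $\psi(\cdot,\xi)$ on $[t_0-\beta,b]$ is less than $t_0+\beta$. If $\xi$ is generic, then $(\bar t,\xi)\in G\cap Z_0$, and \eqref{baire} forces $\bar t=\tau(\xi)$. So, at $x=(\tau(\xi),\xi)$, we have $D^-(x-sv)\ge D^-(x)-s$ for $0\le s\le\beta/2$. Integration gives
\begin{equation}\label{onesided}
g(x-sv)\le g(x)+sg'(x;-v)+\tfrac12s^2\qquad(0\le s\le\beta/2).
\end{equation}

\smallskip\emph{Step 3: one ridge for $d$ directions.}
Choose a rational vector $v'$ with $2\Lambda|v-v'|<0.1\kappa_0$, rational numbers $\eta\in(0.5\kappa_0,0.7\kappa_0)$ and $s_0\in(0,\beta/2)$, and an open rational ball $O$ with $x_0\in O\subset Z_0$. The part of the graph of $\tau$ in $O$ is then
\[
S=\{x\in O\mid\kappa_{v'}(x)>\eta\}.
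\]
There are only countably many quadruples $(v',\eta,s_0,O)$, and $\Theta$ is not covered by countably many proper subspaces. Hence some linearly independent directions $v_1,\dots,v_d\in\Theta$ share the same quadruple, and thus the same set $S$.

For each $i$, projection along $v_i$ maps $S$ homeomorphically onto an open subset of $v_i^\perp$. So the points of $S$ whose projections are generic for all $i$ form a dense subset $S_0$.

For $x\in S_0$, the set $\partial g(x)$ is a segment $[p(x),q(x)]$, oriented so that $\ip{q(x)-p(x)}{v'}>\eta$. Since $2\Lambda|v_i-v'|<\eta$, we have $\ip{q(x)-p(x)}{v_i}>0$. Hence $g'(x;-v_i)=-\ip{p(x)}{v_i}$ for all $i$. Let $R$ be the convex cone generated by $-v_1,\dots,-v_d$. By \eqref{onesided} and convexity, there are $M,\rho>0$ such that
\begin{equation}\label{cone}
0\le g(x+w)-g(x)-\ip{p(x)}w\le M|w|^2\qquad(x\in S_0,\ w\in R,\ |w|\le\rho).
\end{equation}

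\smallskip\emph{Step 4: the ridge is straight.}
Fix $w_0$ with $w_0+2\B\subset R$. Let $x,y\in S_0$, and let $r=|x-y|$ be small. The ball $x+rw_0+r\B$ lies in both $x+R$ and $y+R$. By \eqref{cone}, the supporting affine functions at $x$ and at $y$ differ by $O(r^2)$ on this ball. Hence $|p(x)-p(y)|=O(r)$, uniformly in $x$ and $y$.

So $p$ extends to a locally Lipschitz selection of $\partial g$ on $S$, and \eqref{cone} holds on all of $S$. In particular, $g'(x;w)=\ip{p(x)}w$ for $x\in S$ and $w\in R$.

Let $\sigma\mapsto x_\sigma$ be a Lipschitz curve in $S$. Suppose that $p_\sigma=p(x_\sigma)$ has a nonzero derivative $\dot p$ at an interior parameter $\bar\sigma$, and put $\bar x=x_{\bar\sigma}$. Choose $w\in R$ with $\mu=\ip{\dot p}w\ne0$. The subgradient inequalities at $\bar x$ and at $x_{\bar\sigma+\sigma}$ give, for some $M'>0$,
\begin{align*}
g(\bar x+tw)-g(\bar x)-tg'(\bar x;w)&\ge\ip{p_{\bar\sigma+\sigma}-p_{\bar\sigma}}{tw+\bar x-x_{\bar\sigma+\sigma}}\\
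&\ge\mu\sigma t+o(\sigma)t-M'\sigma^2 .
\end{align*}
For $\sigma=\mu t/(2M')$, the last expression equals $\mu^2t^2/(4M')+o(t^2)$. This contradicts \eqref{radial}.

Thus $p$ is constant along every Lipschitz curve in $S$. It is therefore constant on a piece of $S$ that is a Lipschitz graph over a $(d-1)$-dimensional ball. All points of this piece have a common subgradient, so $g$ is affine on its convex hull. This hull has dimension at least $d-1$.
\end{proof}

Theorems~\ref{thm:char} and~\ref{thm:rigid} and Proposition~\ref{prop:sections} show that the loss of the conditions under equality constraints, observed for one set in \cite{W2}, occurs for all strictly convex bodies.

\begin{corollary}
If $C$ is a strictly convex body in $\R^n$ and $n\ge3$, then there is a two-dimensional plane $E$ meeting $\inte C$ such that {\rm(c2)} or {\rm(c3)} fails on $C\cap E$ for some objective.
\end{corollary}

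The last example shows that the dimension $n-2$ in Theorem~\ref{thm:rigid} cannot be increased.

\begin{example}
Let $\varphi_k$ be the piecewise linear interpolant of $t^2$ with nodes $2^{-k}\mathbb Z$. Its one-sided slopes at $t$ differ from $2t$ by at most $2^{-k}$. The even function $\varphi=\sum_{k\ge0}2^{-k}\varphi_k$ is convex and has a corner at every dyadic rational. It is therefore strictly convex.

Fix $t$, and let $h_k\in(0,2^{-k}]$ be the distance from $t$ to the first node of $2^{-k}\mathbb Z$ strictly to its right. If $h_k<2^{-k-1}$, then $h_{k+1}=h_k$. So $h_k\ge2^{-k-1}$ for infinitely many $k$. For such $k$, the functions $\varphi_i$ with $i\le k$ are affine on $[t,t+h_k]$, and the slope of each remaining $\varphi_i$ varies by at most $4h_k$ on this interval. Hence
\[
0\le\varphi(t+h_k)-\varphi(t)-h_k\varphi'(t;1)\le2^{2-k}h_k^2 .
\]
The same argument applies to the left of $t$. It follows that
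\[
C=\{x\in\R^n\mid x_2\ge\varphi(x_1)\}
\]
has property (ii) of Proposition~\ref{prop:sections}. Thus $T^2_C(x,v)=T_{T_C(x)}(v)$ everywhere, while every nonempty proper face of $C$ has dimension exactly $n-2$.
\end{example}

\end{document}
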